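# Model Minimization for Tagging with Bounded Ambiguity Has Approximation Exponent 2/3 in the Tagset Size, Unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

Model minimization for unsupervised tagging asks for a tagging that respects a dictionary and uses as few distinct tag bigrams as possible. Its known approximation guarantee rests on an assumption about the run of a greedy algorithm. We study what is possible without that assumption. For $n$ tags, $m$ tokens and at most $a\le\sqrt n$ tags per known word, we give an $O((an)^{2/3}\log^{5/3}m)$-approximation. A randomized version runs in $O(\log m)$ rounds of distributed counting.

We then show that the exponent $2/3$ is optimal. For every $\varepsilon>0$, the ratio $n^{2/3-\varepsilon}$ is NP-hard to achieve with $n^\varepsilon$ tags per word. With three tags per word, it cannot be achieved in polynomial time unless NP has subexponential-time algorithms. Three is the threshold, since two tags per word admit an $O(\log^2m)$-approximation. For unrestricted dictionaries we give a randomized $O(n^{3/4}\log^2m)$-approximation.

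## 1 Introduction

A tagger can be trained from raw text and a dictionary that lists the legal tags of each word (Merialdo, 1994). Ravi and Knight (2009) found that such training improves sharply if one first selects a smallest set of tag bigrams that can explain the text. Ravi et al. (2014) called this selection problem Minimum Label Cover. They observed that it is NP-hard and gave a distributed greedy algorithm for it.

Their algorithm has ratio $O(c\log m)$ under an assumption called $c$-feasibility: after each greedy step, some solution consistent with the tags fixed so far is within a factor $c$ of optimal. They note that this is hard to verify and fails on constructed inputs. This leaves open what any efficient algorithm can guarantee, and whether a parallel algorithm can guarantee as much.

The natural parameter for this question is the number $n$ of tags. A corpus may have billions of tokens, while tagsets range from dozens of parts of speech to about a thousand supertags. A ratio polynomial in the corpus size says little at that scale, since there are only $n^2$ bigrams. It is also natural to bound the number of tags per word, which averages about 1.5 in the standard English benchmark.

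In this setting the answer is $n^{2/3}$, up to lower-order factors and under standard complexity assumptions. The exponent comes from one tradeoff. A stretch of text that mentions more than $D$ tags is likely to mention one of roughly $n/D$ random tags, and the text can be cut there. A stretch that mentions fewer tags involves at most $D^2$ bigrams, and we can afford all of them. The two costs balance at $D=n^{1/3}$. Our lower bound builds a corpus in which neither cost can be avoided.

### 1.1 Our Contributions

Let $k$ be the optimum, and let $a$ be the largest number of tags of a known word. Our algorithms also allow unknown words, which may take any tag.

- For $a\le\sqrt n$ we give an $O((an)^{2/3}\log^{5/3}m)$-approximation with no feasibility assumption (Theorem 1). With one sentence or more per machine, its randomized version takes $O(\log m)$ rounds and uses only global counters.

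- We show that it is NP-hard to distinguish $k\le n^{2/3+\varepsilon}$ from $k\ge n^{4/3-\varepsilon}$ when $a\le n^\varepsilon$. The same gap is hard for $a=3$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ (Theorem 4). Under the latter assumption, the best ratio of the form $n^\theta\,\mathrm{polylog}\,m$ has $\theta=2/3$ for every fixed $a\ge3$.

- For $a\le2$ we give a deterministic $O(\log^2m)$-approximation (Theorem 3).

- For arbitrary $a$ we give a randomized algorithm with ratio $O(\min\{a^{1/3}n^{2/3},\,n^{3/4}\}\log^2m)$ (Theorem 2).

## 2 Related Work

Model minimization has been solved by integer programming (Ravi and Knight, 2009) and by greedy heuristics (Ravi et al., 2010; Garrette and Baldridge, 2012). The closest work is that of Ravi et al. (2014), whose reduction from Set Cover gives logarithmic hardness. We know of no earlier polynomial lower bound in $n$, and no earlier unconditional ratio polynomially below $n$.

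The problem is a special case of Minimum Label Path (Hassin et al., 2007) and of Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001). The nontrivial algorithms for those problems have ratios polynomial in the size of the graph or circuit (Hassin et al., 2007; Chlamtáč et al., 2023), which here grows with the corpus. Dinur and Safra (2004) proved NP-hardness of the second problem within $2^{\log^{1-o(1)}N}$ on inputs of size $N$. Umans (1999) used dispersers to get a polynomial factor for general circuits promised to compute monotone functions. Marx (2013) and Guruswami et al. (2026) create gaps by hashing in the parameterized setting. Such lower bounds do not transfer directly to tagging. A tagging instance cannot forbid a transition between two legal tags, so any transition can be bought for one unit.

We use several ideas from elsewhere. Sampling vertices to hit large sets goes back to Ullman and Yannakakis (1991). Dinitz and Krauthgamer (2011) balance it against a quadratic cost for small sets to get the exponent $2/3$ for directed spanners. The square-root rounding in Section 4.3 follows Charikar et al. (2011).

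In the lower bounds, Lemma 4 is the list-recovery argument for folded Reed–Solomon codes (Guruswami and Rudra, 2008; Guruswami et al., 2009), with additive shifts. Lemma 5 prunes candidate prefixes in the manner of Goldreich and Levin (1989), and uses self-composition as in Alekhnovich et al. (2001). Lemma 6 opens a hash tree at the queries of a probabilistically checkable proof, as in Kilian (1992). Its tree resembles the multi-collision-resistant commitments of Bitansky et al. (2018).

## 3 Model

There are $n$ tags, including *start* and *end*. A sentence is a sequence of positions, each with a nonempty *list* $T_j$ of legal tags. The first list is $\{start\}$ and the last is $\{end\}$, and these two tags occur nowhere else. The corpus has $m\ge 3$ positions in total.

A *label* is an ordered pair of tags, and a *grammar* is a set $G$ of labels. A *run* is a set of consecutive positions in one sentence. A *$G$-path* through a run picks one tag from each list so that every two consecutive tags form a label of $G$. The grammar is *feasible* if every sentence has a $G$-path.

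**Problem 1** (Minimum Label Cover). *Find a feasible grammar of minimum size.*

We write $k$ for this size and fix an optimal tagging. It uses at most $k+1$ tags, because each tag it uses, except *start*, is the second entry of one of its labels.

A word is *unknown* if its list contains all tags except *start* and *end*. The *ambiguity* $a$ is the largest size of any other list. Our algorithms first give all unknown words one fixed tag. This adds at most $2(k+1)+1$ labels to the optimal tagging, so the optimum grows by at most a constant factor. We therefore assume that all lists have size at most $a$.

We use one standard fact. Given $M$ sets with a fractional hitting set of weight $z$, the greedy algorithm finds a hitting set of size at most $z(1+\ln M)$ (Lovász, 1975). In particular, it finds a set $W$ of $O(k\log m)$ tags that meets every list. Then
$$W\times W\ \text{ is a feasible grammar of size }O(k^2\log^2m).\tag{1}$$

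## 4 Algorithm

### 4.1 Hubs and Frequent Items

The algorithm cuts the corpus at a random set $Z$ of tags, which we call *hubs*.

**Lemma 1.** *Let $D\ge1$, and put each tag in $Z$ independently with probability $\min\{1,3\ln m/D\}$. With probability at least $1/2$, we have $|Z|\le12n\ln m/D$, and every run whose lists avoid $Z$ mentions fewer than $D$ distinct tags. A set of size $O(n\log m/D)$ with the second property can be found deterministically in polynomial time.*

*Proof.* For each position, take the shortest run that starts there and mentions at least $D$ tags, if there is one. There are at most $m$ such runs, and each avoids $Z$ with probability at most $m^{-3}$. By Markov's inequality, the size bound fails with probability at most $1/4$. For the last claim, weight $1/D$ on every tag is a fractional hitting set for the tag sets of these runs. □

After cutting, the algorithm buys frequent labels in batches.

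**Lemma 2.** *Consider $M\ge1$ sets of at most $A$ items each. Call an item frequent if it lies in at least $M/(4\kappa)$ of them. There are at most $4\kappa A$ frequent items. For any set $O$ of at most $\kappa$ items, at most $M/4$ of the sets contain an infrequent item of $O$.*

*Proof.* There are at most $MA$ incidences in total. The infrequent items of $O$ account for at most $\kappa\cdot M/(4\kappa)$ incidences. □

### 4.2 The Hub Algorithm

Algorithm 1 cuts some positions and gives each of them a hub. The maximal runs of uncut positions are called *pieces*. The *candidates* of a piece are the labels in $T_j\times T_{j+1}$ for its consecutive positions. Its *end tags* are the tags in its first and last lists.

The algorithm grows a set $H$ of labels and a set $U$ of tags. A piece is *finished* once it has an $H$-path that begins and ends in $U$. No word is committed to a tag until the end, so an early choice cannot exclude a good solution.

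> **Algorithm 1: Hub algorithm, with a guess $\kappa$**
>
> 1. Set $D=\lceil(an\ln m)^{1/3}\rceil$ and choose $Z$ by Lemma 1.
> 2. In each maximal run of positions whose lists meet $Z$, cut the first, third, fifth, … positions. Set $H=U=\emptyset$.
> 3. Repeat $\lfloor\log_2m\rfloor+1$ times, stopping early if all pieces are finished:
>    - Let $M$ be the number of unfinished pieces.
>    - Add to $H$ every label that is a candidate of at least $M/(4\kappa)$ unfinished pieces.
>    - Add to $U$ every tag that is an end tag of at least $M/(4\kappa)$ unfinished pieces.
> 4. If all pieces are finished, return $H\cup(Z\times U)\cup(U\times Z)$.

We run it for every power of two $\kappa\le2m$ and keep the smallest grammar returned.

**Theorem 1.** *Let $a\le\sqrt n$. The hub algorithm runs in polynomial time and returns a feasible grammar. With probability at least $1/2$, its size is $O(k\,(an)^{2/3}\log^{5/3}m)$. With the deterministic choice of hubs, the bound always holds.*

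*Proof.* No two cut positions are adjacent. Hence two consecutive positions either lie in one piece, or consist of a cut position and an end of a piece. So every returned grammar is feasible.

Consider the guess with $k+1\le\kappa<2(k+1)$, and one iteration. Apply Lemma 2 to the candidate sets of the unfinished pieces, with $O$ the optimal labels. Apply it also to their sets of end tags, with $O$ the optimal tags. In at least $M/2$ of these pieces, the optimal path uses only frequent labels and has frequent tags at both ends. Those pieces become finished. As there are at most $m$ pieces, all are finished by Step 4.

Now suppose that $Z$ has the properties in Lemma 1. An uncut position whose list meets $Z$ directly follows a cut, so it is the first position of its piece. A piece therefore mentions fewer than $D+a\le2D$ tags, where we used $a\le\sqrt n$. It has at most $4D^2$ candidates and at most $2a$ end tags. By Lemma 2, each iteration adds at most $16\kappa D^2$ labels to $H$ and $8\kappa a$ tags to $U$. The output has size
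$$O\Big(k\log m\,\Big(D^2+\frac{an\log m}{D}\Big)\Big)=O\big(k\,(an)^{2/3}\log^{5/3}m\big).\qquad\square$$

### 4.3 Unrestricted Ambiguity

For long lists, buying all frequent end tags is too expensive. We select them with a linear program instead.

**Theorem 2.** *For arbitrary $a$, a randomized polynomial-time algorithm achieves ratio $O(\min\{a^{1/3}n^{2/3},n^{3/4}\}\log^2m)$ with probability at least $1/2$.*

*Proof.* Put $b=\min\{\sqrt a,n^{1/8}\}$ and $\rho=(bn)^{2/3}$. We want ratio $O(\rho\log^2m)$. We return the better of (1) and the grammar built below. Since (1) suffices when $k\le\rho$, assume $k>\rho$. Guess $\kappa$ as before.

Choose $Z$ deterministically with $D=\lceil(bn)^{1/3}\rceil$, so that $|Z|=O(\rho\log m/b)$. This time, cut every position whose list meets $Z$. Each piece has at most $D^2$ candidates. When all pieces are finished,
$$H\cup(Z\times U)\cup(U\times Z)\cup(Z\times Z)$$
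is feasible.

In an iteration with $M$ unfinished pieces, first add the frequent candidates to $H$. There are at most $4\kappa D^2$ of them. By Lemma 2, the optimal path is now an $H$-path in at least $3M/4$ of these pieces.

For an unfinished piece $\pi$, let $E_\pi$ be the set of pairs $(u,v)$ such that some $H$-path through $\pi$ begins at $u$ and ends at $v$. Take nonnegative variables $y_u$ for the tags and $f_{\pi uv}$ for $(u,v)\in E_\pi$. Write $z_\pi=\sum_{u,v}f_{\pi uv}$, and maximize $\sum_\pi z_\pi$ subject to
$$z_\pi\le1,\qquad\sum_vf_{\pi uv}\le y_u,\qquad\sum_uf_{\pi uv}\le y_v,\qquad y_u\le1,\qquad\sum_uy_u\le\kappa.$$
The optimal tagging shows that the value is at least $3M/4$. Discard every tag with $y_u<1/(8a)$, and set the $f$-variables that involve it to zero. Each $z_\pi$ drops by at most $2a/(8a)$, so $\sum_\pi z_\pi\ge M/2$ still holds.

Draw two independent sets $U',U''$. Each contains every remaining tag $u$ independently with probability $p_u=\sqrt{y_u}$. Add both sets to $U$. Fix a piece, drop its subscript, and let
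$$X=\sum_{u,v}\frac{f_{uv}\,\mathbf 1[u\in U']\,\mathbf 1[v\in U'']}{p_up_v}.$$
Then $\mathbb EX=z$. Since $y_u\le p_u$ and $f_{uv}\le\min\{y_u,y_v\}\le p_up_v$,
$$\mathbb EX^2\le z^2+\sum_u\frac{(\sum_vf_{uv})^2}{p_u}+\sum_v\frac{(\sum_uf_{uv})^2}{p_v}+\sum_{u,v}\frac{f_{uv}^2}{p_up_v}\le z^2+3z\le4z.$$
By Cauchy–Schwarz, $\Pr[X>0]\ge z/4$, and $X>0$ means that the piece is finished. So at least $M/8$ pieces finish in expectation. After $O(\log m)$ iterations, all are finished with probability at least $3/4$.

It remains to bound $U$. If $b=\sqrt a$, every remaining tag has $p_u\le\sqrt{8a}\,y_u$. If $b=n^{1/8}$, then $\kappa>n^{3/4}$ and $\sum_up_u\le\sqrt{n\kappa}\le\kappa b$. In both cases an iteration adds $O(\kappa b)$ tags in expectation. So $|U|=O(kb\log m)$ with probability at least $3/4$. Each of $|H|$, $|Z||U|$ and $|Z|^2$ is then $O(k\rho\log^2m)$. □

### 4.4 Two Tags per Word

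With two tags per word, the obstacles to feasibility can be listed and removed one scale at a time.

**Theorem 3.** *For $a\le2$, there is a deterministic polynomial-time $O(\log^2m)$-approximation.*

*Proof.* A *barrier* on positions $i<j$ of a sentence consists of $R_i=T_i$, $R_j=\emptyset$, and a one-element proper subset $R_l$ of $T_l$ for each $i<l<j$. Its labels are those in
$$\bigcup_{i\le l<j}R_l\times(T_{l+1}\setminus R_{l+1}).$$
A path from position $i$ to position $j$ starts inside the sets $R_l$ and ends outside them. So the optimal grammar contains a label of every barrier.

Conversely, suppose a run has no $G$-path. Let $R_l$ be the set of tags reachable from its first position. Let $j$ be the first position with $R_j=\emptyset$, and let $i$ be the last earlier position with $R_i=T_i$. Since $a\le2$, these sets form a barrier, and $G$ contains none of its labels.

Start with $G=\emptyset$. In stage $e=0,1,\dots,\lceil\log_2m\rceil$, list all barriers with $j-i\le2^e$ that $G$ misses. Add a greedy hitting set for them to $G$. After this stage, every run of at most $2^e+1$ positions has a $G$-path.

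In stage $0$ there are at most $m$ barriers. In a later stage, the run from $i$ to $j$ is a union of at most two runs with $G$-paths, which we compute. If $G$ misses the barrier, a $G$-path that enters the sets $R_l$ stays in them. At an interior position, $R_l$ consists of either the path's tag or the other tag. The barrier is therefore determined by $i$, $j$ and the two entry positions.

Thus a stage has $O(m^4)$ barriers, which can be listed in polynomial time. It adds $O(k\log m)$ labels, and there are $O(\log m)$ stages. □

## 5 Distributed Implementation

Algorithm 1 needs the same primitive as the algorithm of Ravi et al. (2014), a table of global counters. Assume that each sentence is stored on one machine. In a round, the machines compute locally and add to counters, whose totals they can read in the next round.

The random set $Z$ is broadcast once, and each machine cuts its own sentences. In an iteration, a machine tests its pieces with a forward pass over their lists. Each unfinished piece adds one to the counter for $M$, and one to the counter of each distinct candidate and end tag. From the totals, all machines make the same update to $H$ and $U$.

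The $O(\log m)$ guesses run side by side. At the end, each machine tags its sentences using the smallest grammar returned. The randomized guarantee of Theorem 1 is thus obtained in $O(\log m)$ rounds with $O(n^2\log m)$ counters. No sentence leaves its machine. By comparison, an algorithm that selects one label per round needs at least $k$ rounds.

## 6 Lower Bounds

Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{\nu^\delta})$, where $\nu$ is the input length.

**Theorem 4.** *Fix $0<\varepsilon<1/4$, and consider the problem of distinguishing $k\le n^{2/3+\varepsilon}$ from $k\ge n^{4/3-\varepsilon}$.*

*(a) It is NP-hard on instances with $a\le n^\varepsilon$ and $m\le n^{O_\varepsilon(1)}$.*

*(b) If it is solvable in polynomial time on instances with $a\le3$ and $\log m\le\log^4n$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

In both parts, $\log m$ is polylogarithmic in $n$. For every $\delta>0$, the theorem therefore rules out the ratio $n^{2/3-\delta}\,\mathrm{polylog}\,m$ under the respective assumptions. It also rules out $k^{1-\delta}\,\mathrm{polylog}\,m$, so the quadratic dependence on $k$ in (1) is optimal too.

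We first show that a corpus can simulate a narrow monotone program. We then construct hard programs for each part.

### 6.1 From Programs to Corpora

A *program* of width $w\ge2$ has registers $1,\dots,w$, each on or off. Its input is a subset $S$ of a set $X$ of $N$ variables. It is a sequence of instructions of two kinds:

- $\mathrm{move}(i,j,\tau)$, with $i\ne j$ and $\tau\subseteq X$, turns $j$ on if $i$ is on and $\tau\subseteq S$. It changes nothing else.
- $\mathrm{clear}(i)$ turns $i$ off.

Initially only register $1$ is on. The program *accepts* $S$ if register $1$ is on at the end. We may assume that it ends by clearing all other registers. Its *size* is the number of instructions plus the total size of the sets $\tau$. Let $\mathrm{val}(\Pi)$ be the least size of a set that $\Pi$ accepts, or $\infty$ if there is none.

The difficulty in simulating a program is that a grammar can buy a transition from one register to another. We place the registers at random addresses, which differ from sentence to sentence. A small grammar then cannot buy such a transition in every sentence.

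Suppose that $X=[D]\times[D]$ and $w<N=D^2$. Let $P=2^p$ satisfy $N\le P<2N$, and identify $\Omega=\{0,1\}^p$ with the field $\mathbb F_P$. The tags are *start*, *end*, the elements of $\Omega$, and the pairs $(\beta,u)\in\Omega\times[D]$. Thus
$$n=P(D+1)+2=\Theta(N^{3/2}).$$

Fix distinct $\xi_0,\dots,\xi_w\in\mathbb F_P$. There is one sentence for each polynomial $g$ of degree at most two over $\mathbb F_P$. Put
$$\beta=g(\xi_0),\qquad\alpha_i=g(\xi_i),\qquad J=\{\alpha_1,\dots,\alpha_w\}.$$
For uniform $g$, any three of $\beta,\alpha_1,\dots,\alpha_w$ are independent and uniform. Let $\gamma_{i,e}$ consist of the first $e$ bits of $\beta$ and the last $p-e$ bits of $\alpha_i$. So $\gamma_{i,0}=\alpha_i$ and $\gamma_{i,p}=\beta$.

The sentence begins with the lists $\{start\},\{\alpha_1\},J$ and ends with $\{\alpha_1\},\{end\}$. In between, it has a block of lists for each instruction, in order. The block for $\mathrm{clear}(i)$ is $\{\alpha_l:l\ne i\}$ followed by $J$. The block for $\mathrm{move}(i,j,\tau)$ consists of the lists $J\cup\{t\}$, where the *extra tag* $t$ runs through three phases:

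1. $\gamma_{i,0},\gamma_{i,1},\dots,\gamma_{i,p}$;
2. $(\beta,u),(\beta,v),\beta$, for each $(u,v)\in\tau$ in turn;
3. $\gamma_{j,p},\gamma_{j,p-1},\dots,\gamma_{j,0}$.

Every block ends with $J$. Treating each distinct list as a word gives a corpus and a dictionary. The ambiguity is at most $w+1$, and $m$ is polynomial in $N$ and the size of $\Pi$.

**Lemma 3.** *Let $L\ge1$. If $\mathrm{val}(\Pi)\le L$, then $k\le P(p+3+3L)$. If $\mathrm{val}(\Pi)\ge L$, then*
$$k\ge\frac12\min\Big\{PL,\ \frac{P^2}{3w^2(p+1)}\Big\}.$$

*Proof.* Suppose that $\Pi$ accepts $S$. Take the following labels:

- $(start,\alpha)$ and $(\alpha,end)$, for all $\alpha\in\Omega$;
- $(\alpha,\alpha')$, for all $\alpha,\alpha'\in\Omega$ at Hamming distance at most one;
- $(\beta,(\beta,u))$, $((\beta,u),(\beta,v))$ and $((\beta,v),\beta)$, for all $\beta\in\Omega$ and $(u,v)\in S$.

A path can stay at any $\alpha_l$ unless $l$ is cleared. It can follow the extra tag from $\alpha_i$ to $\alpha_j$ whenever $\tau\subseteq S$. So after each block, $\alpha_l$ is reachable for every register $l$ that is on. This proves the first bound.

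For the second bound, let $G$ be feasible. The *address* of both $\beta$ and $(\beta,u)$ is $\beta$. Call two addresses *linked* if they are equal, or if $G$ has a label, in either direction, between tags with those addresses. Since $G$ contains every $(start,\alpha)$, we have $|G|\ge P$. So at most $2|G|+P\le3|G|$ ordered pairs of addresses are linked.

Call $g$ *clean* if $\gamma_{i,e}$ and $\alpha_l$ are unlinked for all $i\ne l$ and $0\le e\le p$. Each such pair is uniform on $\Omega^2$. Hence
$$\Pr[g\text{ is not clean}]\le3w^2(p+1)|G|/P^2.\tag{2}$$
Let $S_\beta$ be the set of $(u,v)$ with $((\beta,u),(\beta,v))\in G$. Since $\sum_\beta|S_\beta|\le|G|$,
$$\Pr[|S_\beta|\ge L]\le|G|/(PL).\tag{3}$$

We claim that $\Pi$ accepts $S_\beta$ whenever $g$ is clean. Taking $e=0$ shows that the $\alpha_l$ are pairwise unlinked, and in particular distinct. Taking $e=p$ shows that $\beta$ is unlinked to all of them, since $w\ge2$.

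Follow a $G$-path through the sentence of $g$. Between blocks it stays at the same $\alpha_l$. In a block for $\mathrm{clear}(i)$ it stays at some $\alpha_l$ with $l\ne i$. Now consider a block for $\mathrm{move}(i,j,\tau)$.

- In phase 1, the path either stays at one $\alpha_l$ with $l\ne i$, or uses only $\alpha_i$ and the extra tag.
- From the last list of phase 1 to the first list of phase 3, the extra tag has address $\beta$. So the path either stays at one $\alpha_l$, or follows the extra tag throughout. The latter forces $\tau\subseteq S_\beta$.
- In phase 3, the path either stays at one $\alpha_l$ with $l\ne j$, or uses only $\alpha_j$ and the extra tag.

Thus the path either leaves the block at the tag where it entered, or goes from $\alpha_i$ to $\alpha_j$ with $\tau\subseteq S_\beta$. By induction, if it is at $\alpha_l$ after a block, then register $l$ is on at that point of the run on $S_\beta$. The path finishes at $\alpha_1$, which proves the claim.

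If $\mathrm{val}(\Pi)\ge L$, every $g$ therefore falls under (2) or (3). The two right-hand sides sum to at least one, which gives the bound. □

### 6.2 Fingerprints

The variables of our programs will be short fingerprints of polynomials. For a prime $q$, a polynomial $f\in\mathbb F_q[Y]$ and a point $r\in\mathbb F_q$, define
$$\Phi_r(f)=(f(r),f(r+1),\dots,f(r+s-1))\in\mathbb F_q^s.$$
A small set can contain many fingerprints of only a few polynomials.

**Lemma 4.** *Let $1\le d,h\le q$, and let $S\subseteq\mathbb F_q^s$ have size less than $h^s$. There is a set $\mathcal F$ of fewer than $q^s$ polynomials of degree less than $d$ with the following property. Every other polynomial $f$ of degree less than $d$ has $\Phi_r(f)\in S$ for fewer than $shd$ points $r$.*

*Proof.* By counting coefficients, some nonzero polynomial $Q$ in $s$ variables, of degree less than $h$ in each, vanishes on $S$. Let $\mathcal F$ consist of those $f$ of degree less than $d$ for which $Q(f(Y),\dots,f(Y+s-1))$ is the zero polynomial. For any other $f$, this polynomial has fewer than $shd$ roots.

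Since $q$ is prime, $Y^q-Y-1$ is irreducible over $\mathbb F_q$. In the field $\mathbb F_q[Y]/(Y^q-Y-1)$ we have $f(Y+i)=f(Y)^{q^i}$. So the members of $\mathcal F$ are distinct roots, in this field, of $Q(V,V^q,\dots,V^{q^{s-1}})$. This polynomial in $V$ is nonzero and has degree less than $q^s$, because $h\le q$. □

Fix $0<\eta<1/2$. Call a program on $N$ variables *light* if $\mathrm{val}\le N^\eta$, and *heavy* if $\mathrm{val}\ge N^{1-\eta}$. In both constructions below, $s$ is even and $h=\lceil q^{1-\eta}\rceil$. A program on $\mathbb F_q^s$ is then heavy if it rejects every set of size less than $h^s$.

### 6.3 Narrow Programs Are NP-Hard

**Lemma 5.** *It is NP-hard to distinguish light from heavy programs of width $O(N^\eta)$ and size polynomial in $N$, where $N$ is a perfect square.*

*Proof.* We reduce from positive one-in-three satisfiability (Garey and Johnson, 1979). The input is a $0/1$ matrix $A$ with three ones in each row. The question is whether $Ax=\mathbf1$ for some $x\in\{0,1\}^\nu$. After adding unused columns, there are at most $\nu$ rows.

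Fix an even $s\ge2/\eta$ and put $t=\lceil2(s+1)/\eta\rceil$. Choose a prime $q\ge(2s\nu)^{2/\eta}$ of magnitude polynomial in $\nu$. Then $sh\nu/q\le q^{-\eta/2}$. For $x\in\{0,1\}^\nu$, define
$$f_{x,j}(Y)=\sum_{i\le j}x_iY^{i-1},\qquad e_x(Y)=\sum_i\big((Ax)_i-1\big)Y^{i-1}.$$
As $q>2$, the polynomial $e_x$ is zero over $\mathbb F_q$ exactly when $Ax=\mathbf1$.

*Tests.* The variable set is $X=\mathbb F_q^s$, and there is a test for each $(r_1,\dots,r_t)\in\mathbb F_q^t$. A set $S$ passes it if some $x\in\{0,1\}^\nu$ satisfies
$$e_x(r_l)=0\quad\text{and}\quad\Phi_{r_l}(f_{x,j})\in S\qquad\text{for all }l\le t,\ 1\le j\le\nu.$$
If $Ax=\mathbf1$, the set of all $\Phi_r(f_{x,j})$ passes every test. Its size is at most $\nu q\le|X|^\eta$.

Suppose instead that there is no solution and $|S|<h^s$. Take $\mathcal F$ from Lemma 4 with $d=\nu$. Let $\mathcal B$ consist of the polynomials outside $\mathcal F$ that have the form $f+yY^{j-1}$, with $f\in\mathcal F\cup\{0\}$, $y\in\{0,1\}$ and $1\le j\le\nu$. Then $|\mathcal B|\le2\nu q^s$.

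Let $x$ witness that $S$ passes a test. If $f_{x,\nu}\in\mathcal F$, then $x$ is one of fewer than $q^s$ strings, and its nonzero polynomial $e_x$ vanishes at all the $r_l$. Otherwise, take the first $j\ge1$ with $f_{x,j}\notin\mathcal F$. This polynomial lies in $\mathcal B$ and has all $t$ fingerprints in $S$. So a uniformly random test is passed with probability at most
$$q^s(\nu/q)^t+2\nu q^s(sh\nu/q)^t\le3\nu q^{s-\eta t/2}\le3\nu/q<1.$$
Hence $S$ fails some test.

*The program.* A test can guess $x$ one bit at a time. Its state consists of the $t$ current fingerprints and the $t$ partial sums for the values $e_x(r_l)$. The state lies in $\mathbb F_q^{t(s+1)}$, and the bit $x_j$ adds $x_j$ times a fixed vector to it.

Use register $1$ and two banks, each with one register per state. To run a test, move from register $1$ to the initial state, with $\tau=\emptyset$, and clear register $1$. For each $j$, each state and each bit, move to the successor state in the other bank, with $\tau$ the set of the successor's $t$ fingerprints. Clear the old bank before going on to $j+1$. Finally, move from all states whose sums are zero to register $1$, with $\tau=\emptyset$, and clear the bank.

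Running all tests in sequence gives a program $\Pi$ of polynomial size and of width $w_0\le q^{t(s+1)+1}$. It is light if there is a solution and heavy otherwise.

*Reducing the relative width.* Set $\Pi_1=\Pi$. Define $\Pi_b$ on $X^b$ from $\Pi$ by adding a fresh bank for $\Pi_{b-1}$, with first register $1'$. Replace each $\mathrm{move}(i,j,\tau)$ of $\Pi$ by:

1. $\mathrm{move}(i,1',\emptyset)$;
2. for each $x\in\tau$, a copy of $\Pi_{b-1}$ on the fresh bank and the variables $\{x\}\times X^{b-1}$;
3. $\mathrm{move}(1',j,\emptyset)$ and $\mathrm{clear}(1')$.

A program turns nothing on when all its registers are off. So $\Pi_b$ accepts $S$ exactly when $\Pi$ accepts the set of those $x$ for which $\Pi_{b-1}$ accepts $\{y:(x,y)\in S\}$. It follows that $\mathrm{val}(\Pi_b)=\mathrm{val}(\Pi)^b$.

Since $N=q^{sb}$, lightness and heaviness are preserved. The width is only $bw_0$, which is $O(N^\eta)$ for the constant $b=\lceil(t(s+1)+1)/(\eta s)\rceil$. The size remains polynomial. □

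### 6.4 Programs of Width Two

For width two we use the PCP theorem in the following form (Arora et al., 1998). There is a constant $\lambda>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\lambda$ fraction of the clauses. We call the latter formulas *far from satisfiable*.

**Lemma 6.** *Fix an integer $\ell\ge2$. Given a 3-CNF formula with at most $\nu$ variables and clauses, put $d=\lceil\nu^{1/\ell}\rceil$. For large $\nu$, one can build in time $2^{O(d^3)}$ a program of width two on $N=2^{\Theta(d)}$ variables, with $N$ a perfect square. It is light if the formula is satisfiable, and heavy if the formula is far from satisfiable.*

*Proof.* Choose a prime $q$ between $2^d$ and $2^{d+1}$, and fix an even $s\ge(\ell+1)/\eta$. For large $\nu$ we have $shd<q$ and $d\le\sqrt q$. The variable set of the program is $\mathbb F_q^s$.

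Index the variables of the formula by strings in $I^\ell$, where $I=\{0,\dots,d-1\}$. A *node* is a pair $(\rho,\sigma)$ of a string $\rho$ over $\mathbb F_q$ and a string $\sigma$ over $I$, with $|\rho|+|\sigma|=\ell-1$. An assignment $x$, with unused indices set to zero, gives each node a polynomial of degree less than $d$:
$$B_{\emptyset,\sigma}(Y)=\sum_{i\in I}x_{i\sigma}Y^i,\qquad B_{\rho r,\sigma}(Y)=\sum_{i\in I}B_{\rho,i\sigma}(r)\,Y^i.\tag{4}$$

*Tests.* Put $t=4s$ and $K=\lceil(1+st^{\ell-1}\ln q)/\lambda\rceil=O(d)$. A test consists of a nonempty set $R$ of at most $t$ field elements and a sequence of $K$ clauses. Its nodes are those $(\rho,\sigma)$ for which $\rho$ has entries in $R$, and $\sigma$ is a suffix of the index of a variable in these clauses.

An *opening* gives each node of the test a polynomial of degree less than $d$, subject to two conditions.

1. For every node $(\rho,i\sigma)$ of the test and every $r\in R$, the coefficient of $Y^i$ in $B_{\rho r,\sigma}$ equals $B_{\rho,i\sigma}(r)$.
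2. Read the value of each variable $i\sigma$ of the $K$ clauses as the coefficient of $Y^i$ in $B_{\emptyset,\sigma}$. These values are Boolean and satisfy the $K$ clauses.

The *term* of an opening is the set of all $\Phi_r(B)$, where $B$ is one of its polynomials and $r$ ranges over all of $\mathbb F_q$. A set $S$ passes the test if it contains the term of some opening.

For each test, the program executes $\mathrm{move}(1,2,\tau)$ for every term $\tau$. It then executes $\mathrm{clear}(1)$, $\mathrm{move}(2,1,\emptyset)$ and $\mathrm{clear}(2)$. So it accepts exactly the sets that pass all tests. There are $2^{O(d\log d)}$ tests. Each has $O(d)$ nodes, and each node has $q^d=2^{O(d^2)}$ possible polynomials. The construction therefore takes time $2^{O(d^3)}$.

*Satisfiable formulas.* The polynomials (4) of a satisfying assignment provide an opening for every test. There are at most $\ell q^{\ell-1}$ nodes, so these polynomials have at most $\ell q^\ell\le N^\eta$ fingerprints in total.

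*Formulas far from satisfiable.* Let $|S|<h^s$, and take $\mathcal F$ from Lemma 4. Call an opening *valid* if $S$ contains its term. Since $shd<q$, all polynomials of a valid opening lie in $\mathcal F$.

Two distinct members of $\mathcal F$ agree at $t$ independent random points with probability at most $(d/q)^t\le q^{-2s}$. There are fewer than $q^{2s}$ pairs. We can therefore fix $R$ so that distinct members of $\mathcal F$ differ somewhere on $R$. From now on, consider only tests with this $R$.

The *root* of an opening is its tuple of polynomials at the nodes $(\rho,\emptyset)$, for $\rho\in R^{\ell-1}$. Valid openings have at most $q^{st^{\ell-1}}$ different roots.

Two valid openings with the same root agree at all their common nodes, even if they belong to different tests. We prove this by induction on $|\sigma|$, the case $\sigma=\emptyset$ being the hypothesis. If $(\rho,i\sigma)$ is a common node, so is $(\rho r,\sigma)$ for every $r\in R$. By induction and condition 1, the two polynomials at $(\rho,i\sigma)$ agree on $R$. Both lie in $\mathcal F$, so they are equal.

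Thus all valid openings with a given root are consistent with one Boolean assignment. That assignment satisfies $K$ independent random clauses with probability at most $e^{-\lambda K}$. So a random test with our set $R$ has a valid opening with probability at most
$$q^{st^{\ell-1}}e^{-\lambda K}\le1/e.$$
Hence $S$ fails some test, and the program is heavy. □

### 6.5 Proof of Theorem 4

Take $\eta=\varepsilon/2$, and apply Lemma 3 to a program from Lemma 5 or Lemma 6. By padding, we may assume that $N$ is large. In both cases $w=O(N^\eta)$ and $n=\Theta(N^{3/2})$. A light program gives
$$k=O(N^{1+\eta})=O(n^{2/3+\varepsilon/3}).$$
A heavy program gives
$$k=\Omega(N^{2-2\eta}/\log N)=\Omega(n^{4/3-2\varepsilon/3}/\log n).$$
For large $n$, these bounds imply the stated gap.

With Lemma 5, the reduction takes polynomial time, $m$ is polynomial in $n$, and $a\le w+1\le n^\varepsilon$. This proves (a).

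With Lemma 6, we have $a\le3$ and $\log m=O(d^3)=O(\log^3n)$. A polynomial-time algorithm for these instances would solve the gap version of 3-SAT in time $2^{O(\nu^{3/\ell})}$ for every fixed $\ell$. Every language in NP reduces to that problem in polynomial time, so $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. This proves (b). □

## 7 Discussion and Conclusion

For every fixed ambiguity of at least three, model minimization has approximation exponent $2/3$ in the tagset size, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. A counting algorithm attains this exponent in logarithmically many rounds. Ambiguity two admits a polylogarithmic ratio.

These results also explain the role of $c$-feasibility. Combined with the $O(c\log m)$ guarantee of Ravi et al. (2014), Theorem 4(a) shows that $c$ cannot be bounded by $n^{2/3-\varepsilon}$ on all inputs unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A uniformly better guarantee must use properties of the text beyond low ambiguity.

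Our bounds are asymptotic and concern worst-case grammar size. They make no claim about tagging accuracy or about performance on tagsets of a particular size.

Two gaps remain. For unrestricted ambiguity, the exponent lies between $2/3$ and $3/4$, and the extra loss in Theorem 2 arises only when choosing the two end tags of a piece together. For ambiguity three, our reduction takes subexponential time and produces a corpus of size quasipolynomial in $n$. We have not shown that the same gap is NP-hard in that case.
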